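# A SHORT PROOF OF THE RATE OF DISTRIBUTED MEAN DIMENSION REDUCTION, WITH A NECESSARY CORRECTION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Zhu, Xu and Zhu (2025) state that $t$ steps of their distributed semiparametric algorithm estimate the central mean subspace with error $O_p\{n^{-(t+1)/2}+N^{-1/2}\}$, where $N=nm$ observations are stored on $m$ machines. We give a short, self-contained analysis of this algorithm, based on second moment bounds. The statement needs repair: its moment condition cannot hold as printed, and the rate can fail once that condition is localized. For nonnegative kernels and a convex index support, we prove the rate $O_p(n^{-1/2}v^t+N^{-1/2})$. Here $v=1/(nh^{d+2})$ is assumed bounded, $h$ is the smallest bandwidth, and $d$ is the dimension of the subspace. The published rate follows whenever $mv^{2t}$ is bounded, and an example shows that this requirement cannot be weakened.

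*Key words and phrases:* central mean subspace, distributed estimation, Efron–Stein inequality, local linear regression.

## 1. Introduction

Large data sets often have many covariates and are stored at many sites. Mean dimension reduction (Cook and Li, 2002) deals with the first difficulty through the model

$$E(Y\mid \mathbf x)=\phi(\boldsymbol\beta^{\mathrm T}\mathbf x),\qquad \boldsymbol\beta\in\mathbb R^{p\times d},\tag{1.1}$$

in which the link $\phi$ is unknown. Ma and Zhu (2014) estimate $\boldsymbol\beta$ from equations that are insensitive, to first order, to errors in the nonparametric components.

Methods for the second difficulty fall into two groups. One-shot methods average local results (Zhang, Duchi and Wainwright, 2013). Wang, Su and Wang (2021) show how local kernel smoothing then limits the number of machines. Iterative methods combine a global gradient with a local Hessian (Jordan, Lee and Yang, 2019). Zhu, Xu and Zhu (2025), henceforth ZXZ, apply the latter idea to (1.1), and Li et al. (2026) study a heterogeneous version of the problem. The main result of ZXZ, their Theorem 1, asserts under conditions (C1)–(C8) that

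$$|\mathrm{vecl}(\boldsymbol\beta^{(t)}-\boldsymbol\beta)|=O_p\{n^{-(t+1)/2}+N^{-1/2}\},\qquad t\ge1.\tag{1.2}$$

Our aim is a simple proof of (1.2). We obtain one, but not under (C1)–(C8) verbatim. Condition (C5) bounds a moment that is infinite, so the printed statement is vacuous. If (C5) is imposed only on an event of high probability, and on the neighborhoods in which the iterates stay, then (1.2) is false in general. The reason is that the estimated Hessian contains the square of a noisy slope, and the variance of that slope determines the contraction factor. We prove the rate with the correct factor, deduce (1.2) under a local sample size condition, and show that this condition is sharp.

The proof has two ingredients. Given the covariates, the score is a quadratic polynomial in the errors, and one second moment inequality controls it uniformly in the parameter. Its conditional mean needs a cancellation only at the true parameter, which one variance bound supplies. We need no chaining, Hoeffding decomposition, uniform convergence rate for smoothers, or property of the pooled estimate. We use no lemma of ZXZ. Their proof is in an online supplement that we have not seen, so we do not compare the arguments line by line.

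The tools themselves are known. The Newton error recursion is as in Jordan, Lee and Yang (2019), and the orthogonality is that of Ma and Zhu (2014). Bounding a random field by a Sobolev norm is a classical device, which we combine with an inequality of Pinelis (1994). Chen, Syrgkanis and Austern (2022) use stability arguments of Efron–Stein type for orthogonal scores.

Section 2 recalls the algorithm, Section 3 states the results, and Section 4 concludes. All proofs follow in the Supplementary Material.

## 2. A brief review of the distributed algorithm

### 2.1 Notations

The dimensions $p$ and $d$ are fixed. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\otimes$ for the Kronecker product, and $A^{\otimes2}=AA^{\mathrm T}$. The relation $a\lesssim b$ means that $a\le Cb$ for a constant $C$ and all large $N$.

The matrix $\boldsymbol\beta$ and every candidate $\boldsymbol\alpha$ have upper block $I_d$. Let $\Delta$ be the lower $(p-d)\times d$ block of $\boldsymbol\alpha-\boldsymbol\beta$, and put $\delta=\mathrm{vec}(\Delta)=\mathrm{vecl}(\boldsymbol\alpha-\boldsymbol\beta)$. Let $U=\boldsymbol\beta^{\mathrm T}\mathbf x$, and let $z$ consist of the last $p-d$ coordinates of $\mathbf x$. Thus $\boldsymbol\alpha^{\mathrm T}\mathbf x=U+\Delta^{\mathrm T}z$.

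Put $\varepsilon=Y-\phi(U)$ and $\sigma^2=E(\varepsilon^2\mid\mathbf x)$. Let $w=w(\mathbf x)$ be a fixed weight, which may equal $\sigma^{-2}$ or be misspecified. With $\phi'$ denoting the gradient, define

$$\mu=\frac{E(wz\mid U)}{E(w\mid U)},\qquad V=z-\mu,\qquad \widetilde{\mathbf x}=\phi'(U)\otimes V,\qquad H=E(w\widetilde{\mathbf x}^{\otimes2}).$$

Note that $E(wV\mid U)=0$. A subscript $k$ denotes evaluation at the $k$th of $N$ independent copies of $(\mathbf x,Y)$. The first machine holds $k=1,\dots,n$.

### 2.2 The communication efficient algorithm

Each machine computes leave-one-out smoothers from its own data, using a kernel $K$. For $i\ne k$ on the same machine and $l=1,2,3$, put

$$\tau^{(l)}_{ki}=\frac{\boldsymbol\alpha^{\mathrm T}(\mathbf x_i-\mathbf x_k)}{h_l},\qquad M_k^{(l)}=\frac1{nh_l^d}\sum_iK(\tau^{(l)}_{ki})\binom1{\tau^{(l)}_{ki}}^{\otimes2}.$$

The local linear and Nadaraya–Watson weights are

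$$\binom{a_{ki}}{h_1b_{ki}}=\frac{K(\tau^{(1)}_{ki})}{nh_1^d}\{M_k^{(1)}\}^{-1}\binom1{\tau^{(1)}_{ki}},\qquad \omega^{(l)}_{ki}=\frac{K(\tau^{(l)}_{ki})}{nh_l^d\,(M_k^{(l)})_{11}}.\tag{2.1}$$

They are zero for all other pairs $(k,i)$. Set

$$\widehat\phi_k=\sum_ia_{ki}Y_i,\qquad \widehat\phi'_k=\sum_ib_{ki}Y_i,\qquad \widehat\mu_k=\frac{\sum_i\omega^{(3)}_{ki}w_iz_i}{\sum_i\omega^{(2)}_{ki}w_i},\qquad \widehat V_k=z_k-\widehat\mu_k.$$

The aggregated score and the Hessian on the first machine are

$$\widehat S(\boldsymbol\alpha)=\frac1N\sum_{k=1}^Nw_k(Y_k-\widehat\phi_k)\,\widehat\phi'_k\otimes\widehat V_k,\qquad \widehat H_1(\boldsymbol\alpha)=\frac1n\sum_{k=1}^nw_k(\widehat\phi'_k\otimes\widehat V_k)^{\otimes2}.$$

Iteration (3.2) of ZXZ is

$$\boldsymbol\beta^{(t+1)}:\qquad \mathrm{vecl}(\boldsymbol\beta^{(t+1)})=\mathrm{vecl}(\boldsymbol\beta^{(t)})+\{\widehat H_1(\boldsymbol\beta^{(t)})\}^{-1}\widehat S(\boldsymbol\beta^{(t)}).\tag{2.2}$$

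The proof shows that all the inverses exist with probability tending to one.

## 3. Theoretical properties of the distributed algorithm

### 3.1 The convergence rate

We work under the following conditions.

**(A1)** *(The Kernel)* $K$ is a symmetric, compactly supported, Lipschitz probability density on $\mathbb R^d$, with $K(0)>0$.

**(A2)** *(The Density)* The density $f$ of $U$ vanishes outside a compact convex set $\Omega$, and is bounded away from zero and infinity on $\Omega$. Both $w$ and $\sigma^2$ are bounded away from zero and infinity.

**(A3)** *(The Smoothness)* The functions $\phi$, $f$, $E(w\mid U=\cdot)$ and $E(wz\mid U=\cdot)$ have Lipschitz first derivatives on $\Omega$.

**(A4)** *(The Covariate)* $\mathbf x$ is sub-Gaussian, and $H$ is positive definite.

**(A5)** *(The Moments)* $E(Y^4)<\infty$ and $v\stackrel{\rm def}=1/(nh_-^{d+2})=O(1)$, where $h_-=\min(h_1,h_2,h_3)$.

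**(A6)** *(The Bandwidths)* $Nh_+^8\to0$ and $Nh_1^2h_+^4\to0$, where $h_+=\max(h_1,h_2,h_3)$.

**(A7)** *(The Initial Value)* $|\boldsymbol\beta^{(0)}-\boldsymbol\beta|=O_p(n^{-1/2})$.

Conditions (A1)–(A4) correspond to (C1)–(C4) of ZXZ for second-order kernels. We add positivity and global continuity of the kernel, and convexity of $\Omega$, but need smoothness only at $\boldsymbol\beta$. Condition (A6) is part of (C6). Condition (A7) is (C8), and allows the initial value to depend on all the data. Their condition (C7), that $n$ is at least a power of $N$, follows from (A5) and (A6), which give $N=o(n^2)$.

The bound on $v$ replaces the assumptions that (C5) makes about the estimated score and Hessian. For equal bandwidths, $v$ is the order of the conditional variance of $\widehat\phi'_k$, whose square enters $\widehat H_1$.

**Theorem 1.** *Under (A1)–(A7), for each fixed $t\ge1$,*

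$$|\mathrm{vecl}(\boldsymbol\beta^{(t)}-\boldsymbol\beta)|=O_p(n^{-1/2}v^t+N^{-1/2}).$$

**Corollary 1.** *Under (A1)–(A7), the bound (1.2) holds at step $t$ if $mv^{2t}=O(1)$. It holds for every $t\ge1$ if $mv^2=O(1)$, and in particular if $h_-\gtrsim n^{-1/(d+3)}$.*

The last case includes the bandwidths of order $n^{-1/(d+4)}$ used by ZXZ, whenever these satisfy (C6). For smaller bandwidths with $v\lesssim n^{-c}$, the oracle rate $N^{-1/2}$ is reached once $t\ge1/(2c)$, because $m\lesssim n$.

### 3.2 The necessity of the correction

Condition (C5) requires bounded fourth moments for the local score and the estimated Hessian. It also requires a bounded mean for the Lipschitz constant of that Hessian. The next result adapts the observation of Seifert and Gasser (1996) that local linear estimates have infinite unconditional variance.

**Proposition 1.** *Assume (A2) and (A4), with $h_1\to0$ and $n\to\infty$. Let $K$ be any compactly supported kernel that is positive on an open set. Whatever leave-one-out values are assigned to undefined smoothers, $E\{\mathrm{tr}\,\widehat H_1(\boldsymbol\beta)\}=\infty$ for all large $n$.*

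Taking $n=N$ covers the pooled Hessian as well. Thus (C5) has to be localized to have any content. The following example shows that (1.2) can then fail.

**Example 1.** Let $p=3$, $d=2$ and $\boldsymbol\beta=(I_2,0)^{\mathrm T}$. Let $U=(X_1,X_2)^{\mathrm T}$ be uniform on the unit disc, and let $s$ and $\varepsilon$ be uniform random signs, all independent. Set

$$z=s(1-|U|^2),\qquad Y=X_1X_2+\varepsilon,\qquad w=1.$$

Use an infinitely differentiable product kernel satisfying (A1), and a common bandwidth $h$. Suppose that $nh^4\gtrsim1$, $Nh^6\to0$ and $m\to\infty$. Start from $\mathrm{vecl}(\boldsymbol\beta^{(0)})=(n^{-1/2},0)^{\mathrm T}$.

**Theorem 2.** *Example 1 satisfies (A1)–(A7), and has the following properties.*

1. *Conditions (C1)–(C4) and (C6)–(C8) of ZXZ hold. Conditionally on an event of probability tending to one, the bounds in (C5) hold on $\{|\delta|\le Ln^{-1/2}\}$, for each machine and each fixed $L$.*
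2. *If $t\ge1$ is fixed and $mv^{2t}\to\infty$, then for some $c>0$,*
$$\mathrm{pr}\{|\mathrm{vecl}(\boldsymbol\beta^{(t)}-\boldsymbol\beta)|\ge cn^{-1/2}v^t\}\to1.$$

Because $N=o(n^2)$, the right side of (1.2) is $O_p(N^{-1/2})$. In this example, therefore, (1.2) holds at step $t$ if and only if $mv^{2t}=O(1)$. For instance, take $h=n^{-1/4}$ and $m=\lfloor n^{1/4}\rfloor$. Every fixed iterate then has error of exact order $n^{-1/2}$, whereas (1.2) predicts $n^{-5/8}$.

## 4. Conclusion

The distributed algorithm contracts by the factor $v$ until it reaches the oracle rate. Second moment bounds suffice to prove this, and they give the rate of ZXZ under a sharp condition on the number of machines.

We do not treat nonconvex index supports, estimated weights, unbounded $v$, or signed or discontinuous kernels. For kernels of order greater than two, $\int K(\tau)\tau^{\otimes2}d\tau=0$, so the limiting design matrix of the local linear fit is singular. Sharpness is proved for equal bandwidths, and weaker conditions on $h_2$ and $h_3$ may suffice.

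## Supplementary Material

### S1. Three lemmas

Put $h=h_1$, $\kappa=n^{-1/2}/h_-$, $\eta=h_++\kappa$ and $\rho=v+(v/m)^{1/3}$. Both $h^6$ and $(h_+h_-)^3$ are at most $h^2h_+^4\lesssim1/N$, and $h_-^{-3}\le nv$. Hence $h^2/h_-$ and $h_+$ are $O\{(v/m)^{1/3}\}$. Also, $\kappa^2=h_-^dv\le h_+v$. Thus (A5) and (A6) give

$$hh_+^2\lesssim N^{-1/2},\qquad (nh_l^d)^{-1}\lesssim h_l^2,\qquad \eta\lesssim N^{-1/16},\qquad \eta+h^2/h_-\lesssim\rho\lesssim1.\tag{S.1}$$

Fix $L\ge1$, and let $\mathcal B=\{\boldsymbol\alpha:|\delta|\le Ln^{-1/2}\}$. For a function $F$ on $\mathcal B$ with Lipschitz constant $\mathrm{Lip}(F)$, define

$$\|F\|=\sup_{\mathcal B}|F|+h_-\mathrm{Lip}(F).$$

This norm is submultiplicative, and

$$\sup_{\mathcal B}|F-F(\boldsymbol\beta)|\le L\kappa\|F\|.\tag{S.2}$$

**Lemma 1.** *Let $\epsilon_i$ be independent and centered, with variances $s_i^2$. For nonrandom Lipschitz functions $c_i$ and $c_{ij}$ on $\mathcal B$,*

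$$E\sup_{\mathcal B}\Big|\sum_ic_i\epsilon_i\Big|^2\lesssim\sum_is_i^2\|c_i\|^2,\qquad E\sup_{\mathcal B}\Big|\sum_{i\ne j}c_{ij}\epsilon_i\epsilon_j\Big|^2\lesssim\sum_{i\ne j}s_i^2s_j^2\|c_{ij}\|^2.$$

*Proof.* It suffices to treat real functions. Rescale $\mathcal B$ to the unit ball and take $r=(p-d)d+2$. Let $\|F\|_W^r=\int(|F|^r+\sum_j|\partial_jF|^r)$. Because $r$ exceeds the dimension, Morrey's inequality (Evans, 2010, Section 5.6) gives $\sup|F|\lesssim\|F\|_W$. Moreover, $\|F\|_W\lesssim\|F\|$, since $\kappa\lesssim1$.

The norm $\|\cdot\|_W$ is that of a subspace of an $L^r$ space. Martingale differences $d_i$ therefore satisfy

$$E\Big\|\sum_id_i\Big\|_W^2\le(r-1)\sum_iE\|d_i\|_W^2$$

(Pinelis, 1994, Propositions 2.1 and 2.5). For the first claim, take $d_i=c_i\epsilon_i$. For the second, take $d_i=\epsilon_i\sum_{j<i}(c_{ij}+c_{ji})\epsilon_j$, and apply the inequality again to the inner sum. ∎

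Suppose that $K$ vanishes outside $\{|\tau|\le C_K\}$. For $i\ne k$ on the same machine, set

$$\pi^{(l)}_{ki}=(nh_l^d)^{-1}1\{|U_i-U_k|\le(C_K+1)h_l\},$$

and set $\pi^{(l)}_{ki}=0$ otherwise. The matrix $\Pi=\sum_l\pi^{(l)}$ is symmetric. Let $\mathcal E$ be the event that its row sums are at most $C_0$, and that $M_k^{(l)}(\boldsymbol\beta)\succeq c_0I$ for all $k$ and $l$. This event depends only on $\mathcal U=(U_1,\dots,U_N)$. Let $\mathcal E'=\mathcal E\cap\{\max_k|z_k|\le\log N\}$, which depends only on the covariates.

To handle unbounded covariates, let $(\Xi_k)$ denote any array built from positive constants and $(1+|z_k|)$ by a fixed number of sums, entrywise products and multiplications by $\Pi$. Like a generic constant, it may change from line to line. We have

$$E(1_{\mathcal E}\Xi_k^r)\lesssim1\ \text{ for each }r\ge1,\qquad \max_k\Xi_k\lesssim(\log N)^C\ \text{ on }\mathcal E'.\tag{S.3}$$

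Indeed, both bounds hold for $1+|z_k|$, and are preserved by sums and products. For multiplication by $\Pi$, Jensen's inequality and symmetry give $\sum_k(\Pi\Xi)_k^r\lesssim\sum_k\Xi_k^r$ on $\mathcal E$, and the expectations do not depend on $k$.

**Lemma 2.** *For suitable $c_0$ and $C_0$, $\mathrm{pr}(\mathcal E')\to1$. The bounds*

$$|a_{ki}|+h|b_{ki}|\lesssim\pi^{(1)}_{ki},\qquad |\omega^{(l)}_{ki}|\lesssim\pi^{(l)}_{ki}$$

*hold at $\boldsymbol\beta$ on $\mathcal E$, and throughout $\mathcal B$ on $\mathcal E'$. On $\mathcal E'$, they also hold with $\|\cdot\|$ on the left and an extra factor $\Xi_k\Xi_i$ on the right.*

*Proof.* Given $U_k=u$, the mean of $M_k^{(l)}(\boldsymbol\beta)$ is

$$(1-n^{-1})\int K(\tau)\binom1\tau^{\otimes2}f(u+h_l\tau)\,d\tau.$$

Fix a ball $B_0\subset\Omega$ and a small $c>0$. For $\tau$ in the ball $c(B_0-u)$, we have $K(\tau)\ge K(0)/2$, and $u+h_l\tau\in\Omega$ by convexity. The mean is therefore positive definite, uniformly in $u$. The row sums of $\pi^{(l)}$ have bounded conditional means.

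Given $U_k$, each matrix entry and each row sum is a sum of independent terms. Their sizes and total variance are $O\{(nh_l^d)^{-1}\}=O(N^{-1/4})$. By Bernstein's inequality, any fixed deviation has probability at most $2\exp(-cN^{1/4})$. A union bound and (A4) give $\mathrm{pr}(\mathcal E')\to1$.

On $\mathcal E'$, each $\tau^{(l)}_{ki}$ moves by $O(\kappa\log N)=o(1)$ over $\mathcal B$. Thus $K(\tau^{(l)}_{ki})$ vanishes unless $\pi^{(l)}_{ki}>0$. The function $K(\tau)\binom1\tau^{\otimes2}$ is bounded and Lipschitz, so $M_k^{(l)}\succeq c_0I/2$ throughout $\mathcal B$. Since $h_-\mathrm{Lip}(\tau^{(l)}_{ki})\le|z_i-z_k|$, we also have $\|M_k^{(l)}\|\le\Xi_k$. The identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$ gives the same bound for its inverse, and for the reciprocal of its first entry. Substitute these bounds in (2.1). ∎

**Lemma 3.** *At $\boldsymbol\alpha=\boldsymbol\beta$, we have $E(1_{\mathcal E}|\widehat\mu_k-\mu_k|^2)\lesssim h_+^2$. Further, let $y_k=\sum_i\psi_{ki}(\mathbf x_i)$, where the real functions $\psi_{ki}$ are determined by $\mathcal U$ and satisfy $\sup|\psi_{ki}|\lesssim\pi^{(1)}_{ki}$ on $\mathcal E$. Then*

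$$T\stackrel{\rm def}=\frac1N\sum_ky_kw_k\widehat V_k(\boldsymbol\beta)=O_p(N^{-1/2}+h_+^2).$$

*Proof.* Work on $\mathcal E$, and write $E_{\mathcal U}$ for expectation given $\mathcal U$. Under this conditioning, the $\mathbf x_i$ are independent and the smoothing weights are fixed. Put

$$A_k=\sum_i\omega^{(3)}_{ki}w_iz_i-E(w_kz_k\mid U_k),\qquad B_k=\sum_i\omega^{(2)}_{ki}w_i-E(w_k\mid U_k).$$

By Lemma 2 and (S.1), their conditional variances are at most $h_+^2E_{\mathcal U}\Xi_k$. By Taylor's formula, their conditional means are $O(h_l|\theta_k|+h_l^2)$, for $l=3$ and $l=2$ respectively, where

$$\theta_k=(nh_l^d)^{-1}\sum_iK(\tau^{(l)}_{ki})\tau^{(l)}_{ki}.$$

The vector $\theta_k$ is bounded on $\mathcal E$. Given $U_k$ alone, it has variance $O(h_l^2)$ and a bounded mean. By the symmetry of $K$, that mean is $O(h_l)$ unless $U_k$ is within $C_Kh_l$ of $\partial\Omega$, which has probability $O(h_l)$. Hence $E|\theta_k|\lesssim h_l$. Now

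$$\widehat\mu_k-\mu_k=\frac{A_k-\mu_kB_k}{E(w_k\mid U_k)+B_k}=\frac{A_k-\mu_kB_k}{E(w_k\mid U_k)}+O(|A_k|^2+B_k^2),$$

because both denominators are at least $\inf w$. It follows that

$$E(1_{\mathcal E}|\widehat\mu_k-\mu_k|^2)+E\{1_{\mathcal E}|E_{\mathcal U}(\widehat\mu_k-\mu_k)|\}\lesssim h_+^2.\tag{S.4}$$

Given $\mathcal U$, neither $y_k$ nor $\widehat\mu_k$ involves $\mathbf x_k$. Since $E_{\mathcal U}(w_kV_k)=0$,

$$E_{\mathcal U}(y_kw_k\widehat V_k)=-E_{\mathcal U}(w_k)\,E_{\mathcal U}\{y_k(\widehat\mu_k-\mu_k)\}.$$

Here $y_k$ is bounded, with conditional variance $O\{(nh^d)^{-1}\}=O(h^2)$. Write the last expectation as a product of means plus a covariance. Then (S.4) gives $E_{\mathcal U}T=O_p(h_+^2)$.

The Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1) bounds the variance of a function $T$ of independent variables by $\frac12\sum_iE|T-T^{(i)}|^2$. Here $T^{(i)}$ is obtained by resampling the $i$th variable. Resample $\mathbf x_i$ given $\mathcal U$, so that $z_i$ becomes $z_i'$. The $i$th summand of $NT$ changes by at most $(1+|z_i'|)\Xi_i$. For $k\ne i$, the $k$th summand changes by at most $(1+|z_i'|)\Pi_{ki}\Xi_k\Xi_i$. Thus $|T-T^{(i)}|\le(1+|z_i'|)\Xi_i/N$, and (S.3) gives $T-E_{\mathcal U}T=O_p(N^{-1/2})$. ∎

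### S2. Proofs of Theorem 1 and Corollary 1

We work on $\mathcal E'$, and all $O_p$ bounds are uniform over $\mathcal B$. Separate signal from noise by writing

$$Y_k-\widehat\phi_k=R_k+\varepsilon_k-\sum_ia_{ki}\varepsilon_i,\qquad \widehat\phi'_k=G_k+e_k,\qquad e_k=\sum_ib_{ki}\varepsilon_i.$$

Local linear weights reproduce affine functions. Hence $R_k=\sum_ia_{ki}(\phi_k-\phi_i)$ and $G_k=\sum_ib_{ki}(\phi_i-\phi_k)$. Lemma 2 gives

$$\|R_k\|\le h\Xi_k,\qquad \|G_k\|+\|\widehat V_k\|\le\Xi_k,\qquad \sum_i\|b_{ki}\|^2\le v\Xi_k.\tag{S.5}$$

Let $Q_{ki}=\phi_i-\phi_k-(U_i-U_k)^{\mathrm T}\phi'_k$, which is $O(h^2)$ when $\pi^{(1)}_{ki}>0$. At $\boldsymbol\beta$, we have $G_k=\phi'_k+\sum_ib_{ki}Q_{ki}=\phi'_k+O(h)$. By (S.2) and Lemma 3, the vector $\xi_k=G_k\otimes\widehat V_k$ therefore satisfies

$$E\Big(1_{\mathcal E'}\sup_{\mathcal B}|\xi_k-\widetilde{\mathbf x}_k|^2\Big)\lesssim\eta^2.\tag{S.6}$$

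*Step 1: the noise in the score.* Let $\bar S$ be the mean of $\widehat S$ given all the covariates. Multiplying out gives

$$N(\widehat S-\bar S)=\sum_ic_i\varepsilon_i+\sum_{i\ne j}c_{ij}\varepsilon_i\varepsilon_j+\sum_ic_{ii}(\varepsilon_i^2-\sigma_i^2),$$

where

$$c_i=w_i\xi_i+\sum_kw_k(R_kb_{ki}-a_{ki}G_k)\otimes\widehat V_k,\qquad c_{ij}=w_ib_{ij}\otimes\widehat V_i-\sum_kw_ka_{ki}b_{kj}\otimes\widehat V_k.$$

By Lemma 2, (S.5) and Minkowski's inequality, $\|c_i\|\le\Xi_i$ and $\sum_j\|c_{ij}\|^2\le v\Xi_i$. Because $b_{ii}=0$, we also have $\|c_{ii}\|\le(nh^{d+1})^{-1}\Xi_i\lesssim1$, by (S.1) and (S.3). Apply Lemma 1 to the three sums, conditionally on the covariates. Since $E\varepsilon^4<\infty$, this yields

$$\widehat S-\bar S=O_p(N^{-1/2}).$$

*Step 2: the mean of the score.* Put $\bar z_k=\sum_ia_{ki}z_i$. Since $\sum_ia_{ki}\boldsymbol\alpha^{\mathrm T}(\mathbf x_i-\mathbf x_k)=0$, we have $\sum_ia_{ki}(U_i-U_k)=\Delta^{\mathrm T}(z_k-\bar z_k)$. Therefore

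$$R_k=-\{\phi'_k\otimes(z_k-\bar z_k)\}^{\mathrm T}\delta-\sum_ia_{ki}Q_{ki}.$$

This gives the exact identity $\bar S=-J\delta-D$, where

$$J=\frac1N\sum_kw_k\xi_k\{\phi'_k\otimes(z_k-\bar z_k)\}^{\mathrm T},\qquad D=\frac1N\sum_k\Big\{\sum_ia_{ki}(Q_{ki}G_k+\sigma_i^2b_{ki})\Big\}\otimes w_k\widehat V_k.$$

Let $\gamma=h^2+(nh^{d+1})^{-1}\lesssim h$. Lemma 2 gives $\|D\|=O_p(\gamma)$, so $\mathrm{Lip}(D)=O_p(\gamma/h_-)=O_p(\rho)$. Lemma 3, applied coordinatewise, gives

$$D(\boldsymbol\beta)=O_p\{\gamma(N^{-1/2}+h_+^2)\}=O_p(N^{-1/2}).$$

Similarly, $\|J\|=O_p(1)$, so $J=J(\boldsymbol\beta)+O_p(\kappa)$. In $J(\boldsymbol\beta)$, substitute $z_k-\bar z_k=V_k+\sum_ia_{ki}(\mu_k-z_i)$. The first term contributes $H+O_p(\eta)$, by (S.6) and Chebyshev's inequality. In the second, truncating $z_i$ at $\log N$ changes nothing on $\mathcal E'$. Lemma 3 then bounds its contribution by $O_p\{(N^{-1/2}+h_+^2)\log N\}=O_p(\eta)$. Thus $J=H+O_p(\eta)$, and with Step 1,

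$$\widehat S=-H\delta+O_p(\rho|\delta|+N^{-1/2}).\tag{S.7}$$

*Step 3: the Hessian.* Expand

$$\widehat H_1=\frac1n\sum_{k\le n}w_k\xi_k^{\otimes2}+\Lambda+\Lambda^{\mathrm T}+\Gamma,$$

where

$$\Lambda=\frac1n\sum_{i\le n}\varepsilon_i\sum_kw_k(b_{ki}\otimes\widehat V_k)\xi_k^{\mathrm T},\qquad \Gamma=\frac1n\sum_{k\le n}w_k(e_k\otimes\widehat V_k)^{\otimes2}.$$

The first average is $H+O_p(\eta)$, by (S.6). The inner sum in $\Lambda$ has norm at most $\Xi_i/h$, so Lemma 1 gives $\Lambda=O_p(\kappa)$. By Lemma 1 and (S.5), the conditional mean of $\sup_{\mathcal B}|e_k|^2$ is at most $v\Xi_k$. Hence

$$\widehat H_1=H+\Gamma+O_p(\eta),\qquad \Gamma\succeq0,\qquad \Gamma=O_p(v).\tag{S.8}$$

In particular, $\widehat H_1^{-1}=O_p(1)$.

*Step 4: the iteration.* By (S.7) and (S.8), one step of (2.2) takes the error $\delta$ to

$$\widehat H_1^{-1}\{(\widehat H_1-H)\delta+(\widehat S+H\delta)\}=O_p(\rho|\delta|+N^{-1/2}).\tag{S.9}$$

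The bound is uniform, so it applies to data-dependent points. Write $\delta_t=\mathrm{vecl}(\boldsymbol\beta^{(t)}-\boldsymbol\beta)$. If $\delta_t=O_p(n^{-1/2})$, then $\boldsymbol\beta^{(t)}\in\mathcal B$ with arbitrarily high probability when $L$ is large. Since $\rho\lesssim1$, induction from (A7) gives

$$\delta_t=O_p(n^{-1/2}\rho^t+N^{-1/2}).$$

Finally, $(v/m)^{1/3}\le v+m^{-1/2}$, by the inequality of arithmetic and geometric means. Thus $\rho^t\lesssim v^t+m^{-1/2}$, which proves Theorem 1. ∎

If $mv^{2t}=O(1)$, then $n^{-1/2}v^t\lesssim N^{-1/2}$. If $nh_-^{d+3}\gtrsim1$, then $v\lesssim h_-\lesssim(v/m)^{1/3}$, so $mv^2\lesssim1$. This proves Corollary 1. ∎

### S3. Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* The expectation equals $E(w_k|\widehat V_k|^2|\widehat\phi'_k|^2)$, evaluated at $\boldsymbol\beta$. Given $U_k$ and the other observations, $\widehat\phi'_k$ and $\widehat\mu_k$ are fixed. Because $E(wV\mid U)=0$, the conditional mean of $w_k|\widehat V_k|^2$ is at least $E(w_k|V_k|^2\mid U_k)$. Since $H\ne0$, this is positive on a set of positive probability, which we may take away from $\partial\Omega$.

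Fix $U_k=u$ in that set. Consider configurations in which $d+1$ other indices on the machine lie in an open ball where $K\{(\cdot-u)/h\}>0$, and the remaining indices lie outside the window. The fit then interpolates these $d+1$ points. The coefficient of the first response in $\widehat\phi'_k$ has length $1/r$, where $r$ is the distance from its index to the affine hull of the other $d$. The conditional second moment of $\widehat\phi'_k$ is thus at least $r^{-2}\inf\sigma^2$. Its integral over these configurations is infinite. ∎

*Proof of Theorem 2.* Here $v=(nh^4)^{-1}$ and $\kappa=hv^{1/2}\lesssim h$. The covariates are bounded, so $\mathcal E'=\mathcal E$ for large $N$, and $\Xi_k\lesssim1$ on $\mathcal E$.

*Part 1.* The variables $\mathbf x$ and $Y$ are centered and bounded. Both $\mathrm{cov}(\mathbf x)$ and $H$ are positive diagonal matrices. Beyond (A6), condition (C6) requires only $Nh^4\to\infty$, which holds because $Nh^4=m/v$.

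For $|\delta|<1/2$, the map $u\mapsto u+s(1-|u|^2)\delta$ sends the disc into itself, fixes its boundary, and differs from the identity by a contraction. It is therefore a diffeomorphism of the disc. Consequently, the joint density of $(s,\boldsymbol\alpha^{\mathrm T}\mathbf x)$ is positive there. This density, and the conditional means of $\mathbf x$ and $Y$, are smooth in the index and in $\delta$. Thus the density and smoothness conditions hold in a whole neighborhood of $\boldsymbol\beta$. Since $E(z\mid U)=0$, we also obtain

$$E(z\mid\boldsymbol\alpha^{\mathrm T}\mathbf x)=O(|\delta|).\tag{S.10}$$

It remains to check (C5). Condition on $\mathcal U$ in $\mathcal E$, and let $\partial$ denote differentiation in a coordinate of $\delta/h$. Since $K$ is smooth, differentiating (2.1) shows that derivatives of the weights of any fixed order obey the bounds of Lemma 2. Hence $\widehat V_k$, $G_k$ and their derivatives are bounded, as is $Y_k-\widehat\phi_k$.

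At a fixed $\boldsymbol\alpha$, and given the covariates, $e_k$ and $\partial e_k$ are weighted sums of random signs with variance $O(v)$. By Khintchine's inequality, they have bounded moments of every order. This gives the fourth moment bounds in (C5). Lemma 1, applied to $e_k$ and its first two derivatives, gives $E_{\mathcal U}\sup_{\mathcal B}|\partial^2\widehat H_1|\lesssim1$.

The matrix $\widehat H_1$ is unchanged when $\delta$ and all the $s_i$ change sign. Thus $\partial\widehat H_1(\boldsymbol\beta)$ has mean zero over the $s_i$. Flipping $s_j$ changes its $j$th summand by $O(1)$ in $L^2$. For $k\ne j$, the flip leaves $\widehat\phi'_k$ unchanged. By (2.1), it changes $\widehat V_k$, $\partial\widehat V_k$ and $h\,\partial\widehat\phi'_k$ by $O(\Pi_{kj})$. The total change in $\partial\widehat H_1(\boldsymbol\beta)$ is therefore $O\{(nh)^{-1}\}$ in $L^2$.

The Efron–Stein inequality in the signs $s_i$ now gives $E_{\mathcal U}|\partial\widehat H_1(\boldsymbol\beta)|\lesssim\kappa$. Since $|\delta|/h\lesssim\kappa$ on $\mathcal B$, we conclude that $E_{\mathcal U}\sup_{\mathcal B}|\partial\widehat H_1|\lesssim\kappa$. Hence $E_{\mathcal U}\mathrm{Lip}(\widehat H_1)\lesssim\kappa/h\lesssim1$. The same argument applies to every machine.

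*Part 2.* We first improve the Lipschitz bound for $D$. The part of $D$ containing $Q_{ki}$ has Lipschitz constant $O(h)$. The other part is

$$D_0=\frac1N\sum_k\widehat V_k\sum_ia_{ki}b_{ki}.$$

Fix a nonrandom $\boldsymbol\alpha\in\mathcal B$. Then $D_0=N^{-1}\sum_ig_iz_i$, where the $g_i$ depend only on the indices $\boldsymbol\alpha^{\mathrm T}\mathbf x_j$. By Lemma 2, $\max_i|g_i|\lesssim h$ with probability tending to one. Conditioning on these indices and using (S.10) gives $D_0(\boldsymbol\alpha)=O_p(hn^{-1/2})$.

The second derivatives of $D_0$ in $\delta$ are $O(1/h)$. Apply Taylor's formula with a step of length $n^{-1/2}$ along each axis. The gradient of $D_0$ is then $O_p(h+\kappa)=O_p(h)$ at $\boldsymbol\beta$, and hence throughout $\mathcal B$. Thus $\mathrm{Lip}(D)=O_p(h)$. Since $\eta\lesssim h$, the recursion (S.9) sharpens to

$$\delta_{t+1}=\widehat H_1^{-1}\{\Gamma\delta_t+O_p(h|\delta_t|+N^{-1/2})\}.\tag{S.11}$$

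Next, expand $\Gamma$ in the errors. The coefficients $\gamma_{ij}=\sum_k\widehat V_k^2b_{ki}b_{kj}^{\mathrm T}$ of $n\Gamma$ satisfy $\sum_j\|\gamma_{ij}\|^2\lesssim v/h^2$. Since $\varepsilon_i^2=1$, Lemma 1 gives

$$\Gamma=\frac1n\sum_{k\le n}\widehat V_k^2\sum_ib_{ki}^{\otimes2}+O_p(hv).$$

For a unit vector $u$, reproduction of affine functions gives $\sum_i(u^{\mathrm T}b_{ki})(hu^{\mathrm T}\tau^{(1)}_{ki})=1$. There are $O(nh^2)$ nonzero terms, and in each of them $|\tau^{(1)}_{ki}|\le C_K$. The Cauchy–Schwarz inequality yields $\sum_i(u^{\mathrm T}b_{ki})^2\gtrsim v$, and Lemma 2 gives the reverse bound.

By (S.2) and Lemma 3, $n^{-1}\sum_{k\le n}\widehat V_k^2\to E(z^2)>0$ in probability, uniformly on $\mathcal B$. With probability tending to one, the eigenvalues of $\Gamma$ therefore lie in $[cv,Cv]$, and $|\widehat H_1|\le C$, throughout $\mathcal B$. These constants do not depend on $L$.

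If $mv^{2t}\to\infty$, then $mv^2\to\infty$, so $h\lesssim(v/m)^{1/3}=o(v)$. Theorem 1 and (S.11) now give

$$|\delta_{j+1}|\ge cv|\delta_j|-O_p(N^{-1/2}),\qquad 0\le j<t.$$

Hence $|\delta_t|\ge(cv)^tn^{-1/2}-O_p(N^{-1/2})$. The last term is negligible because $mv^{2t}\to\infty$. ∎
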